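# On Estimating the k-Median Cost in Space Independent of k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to estimate the cost of k-median clustering, rather than to find the centers, for a stream of points from an arbitrary metric space. A number $V$ is an $(\alpha,\beta)$-estimate if it is at least the optimal cost with $\alpha k$ centers and at most $\beta$ times the optimal cost with $k$ centers. We compute a $(1+\varepsilon,\,48+\varepsilon)$-estimate and an $(O(\varepsilon^{-6}),\,2+\varepsilon)$-estimate in one pass, for any arrival order, using $(\varepsilon^{-1}\log (n\Delta))^{O(1)}$ words. Here $n$ is the length of the stream and $\Delta$ is its aspect ratio.

The space does not depend on $k$, and one data structure answers for every $k$ and every sliding window. Neither $\alpha=1$ nor a constant $\beta<2$ is possible in this space. Thus either criterion can be brought arbitrarily close to its limit while the other stays bounded.

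## 1 Introduction

The k-median problem asks for $k$ centers that minimize the total distance from the input points to their closest centers. Often $k$ is not given, and one first wants to know how the optimal cost decreases as $k$ grows.

For streams of points from a general metric space, Guha *et al.* [10] gave the first constant factor approximation, and Charikar *et al.* [5] reduced the space to $O(k\log^2 n)$. Braverman *et al.* [3] handled sliding windows. Chen [6] built coresets by sampling from rings around the centers of a *bi-criteria $(\alpha,\beta)$-approximation*, that is, a set of $\alpha k$ centers whose cost is at most $\beta$ times the optimum. He observed that these coresets can be streamed in any metric space. All of these algorithms store at least $k$ points.

The radii of Chen's rings are determined by a single number, the cost of the bi-criteria approximation, which he obtains by computing its centers. We ask about this number alone: *for which $(\alpha,\beta)$ can it be maintained over a metric stream when there is no room for the centers?*

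The closest earlier work estimates the cost of facility location, where each center has a price $f$, for streams in $\mathbb{R}^d$. Indyk [11] obtained the ratio $O(d\log^2\Delta)$. Lammersen and Sohler [14] obtained a constant ratio in constant dimension, and Czumaj *et al.* [8] obtained $1+\varepsilon$ in the plane. In space $\mathrm{poly}(d\log\Delta)$, Czumaj *et al.* [7] achieved the ratio $O(d/\log d)$ in one pass, and a constant ratio with two passes or random order. Their algorithms for arbitrary order also allow deletions, which we do not.

A facility location estimate, used as a black box, determines the number of centers only up to its approximation ratio. Moreover, any ratio below $1.085$ requires $\Omega(\sqrt n)$ space, even without deletions [7]. So $\alpha=1+\varepsilon$ cannot be reached by improving that ratio.

For general metrics, Zhang [17] studied the counting of near-duplicates. Jiang *et al.* [13] estimated Max-Cut on sliding windows in the model that we use.

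**Our results.** We give a one-pass data structure of size $(\varepsilon^{-1}\log (n\Delta))^{O(1)}$ that reports, for every $k$ and every suffix of the stream,

* a $(1+\varepsilon,\,48+\varepsilon)$-estimate (Theorem 4.1), and
* an $(O(\varepsilon^{-6}),\,2+\varepsilon)$-estimate (Theorem 4.2).

The first result counts clusters to within $1+\varepsilon$, with no separation assumption. Its zero-cost case is the $(1+\varepsilon)$-approximation of the number of distinct elements. The second has the optimal cost factor, since going below $2$ requires $\Omega(n)$ stored points even for $k=1$ (Theorem 5.3). To our knowledge, neither guarantee was known in space independent of $k$, even in high dimensional Euclidean space.

We use the radii of Mettu and Plaxton [15], whose sum approximates the facility location cost, as shown by Bădoiu *et al.* [2]. This sum is an integral, over all scales, of the number of points with few neighbors. The difficulty is that a sampled point sees only the neighbors that arrive after it. The last points of a dense cluster therefore look isolated at every scale, and the cluster can be counted $\log n$ times.

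We cancel this excess by letting each point subtract the amount by which it makes *later* points denser. To do so, it must count points around a center that has not yet arrived. It keeps a small net of its future neighborhood for this purpose, and a smooth kernel makes the rounding to the net harmless. In a general metric the net may overflow. Two different ways of controlling the overflows give the two results.

Telescoping over the future of a sampled item goes back to Alon *et al.* [1]. Discarding a sample when copies of it arrive is used by Chakraborty *et al.* [4], and keeping the most recent samples at each rate by Gibbons and Tirthapura [9]. The passage from prices to a fixed $k$ follows Jain and Vazirani [12].

Section 2 fixes the model. Section 3 treats a single scale, and Section 4 combines the scales. Section 5 contains applications and lower bounds, and Section 6 lists open problems.

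## 2 Problem definition

Let $(X,\mathbf d)$ be a metric space, let $\mathbf b(p,r)$ be the closed ball of radius $r$ around $p$, and write $x_+=\max(x,0)$.

The stream has at most $n$ points, where $n\ge4$ is a power of two, and its nonzero distances lie in $[1,\Delta]$. Both $n$ and $\Delta$ are known. The stream is fixed in advance, and repeated locations count as separate points. An algorithm can evaluate distances only between points that it currently holds, including the arriving one. A word stores a point or a real number. A *window* is a nonempty suffix of the points that have arrived so far.

For a window $P$ and a finite nonempty $C\subseteq X$, let $\nu_C(P)=\sum_{p\in P}\mathbf d(p,C)$. For real $x\geq1$, let $\nu_{opt}(P,x)$ be the minimum of $\nu_C(P)$ over $C\subseteq P$ with $|C|\le x$.

**Definition 2.1 ($(\alpha,\beta)$-estimate).** *A number $V$ is an $(\alpha,\beta)$-estimate for $P$ and $k$ if*
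$$\nu_{opt}(P,\alpha k)\le V\le\beta\cdot\nu_{opt}(P,k).$$

**Definition 2.2 (Light points).** *The density of $p\in P$ at scale $t>0$ is*
$$D_p(t)=\sum_{q\in P}\bigl(1-\mathbf d(p,q)/t\bigr)_+ .$$
*It is nondecreasing in $t$. The set of light points for a threshold $m$ is $\mathcal L(t,m)=\{p\in P: D_p(t)<m\}$.*

## 3 Counting light points

The parameters of this section are a scale $t$, a threshold $m\in[1,2n]$, accuracies $0<\gamma\le\eta\le1/40$, and an isolation radius $\Lambda\in\{1,\,6+7\eta\}$. We rescale distances so that $t=1$.

### 3.1 The algorithm

Let $c_0$ be a large constant, and set
$$R=1+\eta,\quad s=\lceil c_0\gamma^{-2}\ln n\rceil,\quad T=\lceil\gamma^{-4}\rceil,\quad \xi=\gamma^4,\quad\theta=\frac{\eta}{\ln(n/\xi)},\quad\delta=\frac{\xi\theta}{8},$$
$$A=4s/\delta,\qquad H=\lceil A/\gamma^3\rceil,\qquad B=\lceil c_0(sHA/\gamma^3)^2\ln^3n\rceil .$$
Define the kernel
$$\kappa(x)=\begin{cases}1-x,&0\le x\le1-\theta,\\ \theta\, e^{(1-\theta-x)/\theta},&x\ge1-\theta.\end{cases}$$

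#### 3.1.1 Step 1: sampling and anchors

Put each point in a set $Q$ independently with probability $\rho=\min(1,s/m)$, and let $M=\rho m\in[1,s]$. Form $T$ *markings* of $Q$. In each of them, every point of $Q$ is marked independently with probability $\eta^2/M$. Thus a point of the stream is marked in a given marking with probability $\sigma=\eta^2/m$.

A marked point is an *anchor* of its marking if no later marked point lies within distance $\Lambda$ of it. Distinct anchors of a marking are more than $\Lambda$ apart. A marked point is an anchor on arrival, and once it loses this status it never regains it.

Let $\omega$ equal $1$ on $[0,(1+3\eta)M]$, equal $0$ on $[(1+4\eta)M,\infty)$, and be linear in between. Let
$$\mu_p=\sum_{q\in(Q\cup\{p\})\cap\mathbf b(p,R)}\kappa(\mathbf d(p,q)).$$
We would like to add up $\omega(\mu_a)/\sigma$ over the anchors $a$. However, $\mu_a$ involves points that precede $a$, and $Q$ is too large to store.

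#### 3.1.2 Step 2: records and values

The *record* of $y\in Q$ consists of the following.

1. A counter $j_y$, equal to one plus the number of later points of $Q$ in $\mathbf b(y,\delta)$.
2. The part $\mu^+_y$ of $\mu_y$ that comes from $y$ and later points, and for each marking a bit telling whether $y$ is an anchor.
3. A weighted net $\mathcal N_y$ of the later points of $Q$ in $\mathbf b(y,2R)$. Each such point adds one to the weight $w_x$ of a net point $x$ within distance $\delta$ of it. If there is none, it joins the net with weight one.
4. For each marking, the list of the later anchors in $\mathbf b(y,R)$.

If the net exceeds $H$ points, then $y$ *overflows*, and items 3 and 4 are discarded permanently. Until then each list has at most $H$ entries, since its entries are represented by distinct net points. So a record takes $O(HT)$ words. It can be maintained from the arrival of $y$ onward, with no knowledge of earlier points.

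In each marking, $y$ contributes the following terms. If $y$ is an anchor, it contributes $\omega(\mu_y^+)$. If $y$ has not overflowed, then for each anchor $a$ on its list it contributes
$$\omega\bigl(\tilde u+\kappa(\mathbf d(y,a))\bigr)-\omega(\tilde u),\qquad\text{where }\ \tilde u=\sum_{x\in\mathcal N_y}w_x\,\kappa(\mathbf d(x,a)).\tag{1}$$
The *value* $v_y$ is the sum of these terms over all markings, divided by $T$.

#### 3.1.3 Step 3: keeping few records

Each $y\in Q$ draws a uniform $U_y\in[0,1]$. There is one *level* for each power of two $\pi\in[n^{-2},n]$. The point $y$ is *alive* at level $\pi$ as long as $U_y\le\pi/j_y$. Since $j_y$ never decreases, a dead point stays dead.

A level stores the records of its alive points, and it *aborts* if it ever has more than $B$ of them. The output is
$$Y=\frac1\sigma\sum_{y\text{ alive}}\frac{v_y}{\min(1,\pi/j_y)},\tag{2}$$
computed at the largest level that has not aborted. If all levels have aborted, then $Y=0$.

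**Remark 3.1.** *One execution can serve all windows. Instead of aborting, a level evicts its oldest record and remembers the latest arrival time of an evicted point. For a window $P$, we regard the level as aborted if a point of $P$ has been evicted, and we restrict (2) to $P$. A record does not depend on earlier points, and the first eviction from $P$ occurs exactly when $B+1$ points of $P$ are alive. Hence the output is that of an execution started at the first point of $P$.*

### 3.2 Proof of correctness

Fix a window $P$. By Remark 3.1 we may assume that it is the whole stream. Fix also a set $C\subseteq X$ with $1\le|C|\le n$, used only in the analysis. Let
$$G=|C|+\nu_C(P)/m,\qquad Z=|C|+|\{q\in Q:\mathbf d(q,C)>\delta/2\}|.$$
Then $\mathbf E[Z]\le|C|+2\rho\,\nu_C(P)/\delta\le AG$.

**Lemma 3.1.** *(i) $(1-x)_+\le\kappa(x)\le(1-x/R)_++\xi/n$. (ii) If $|x-x'|\le\delta$, then $\kappa(x')\le e^{\xi}\kappa(x)$.*

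*Proof.* The function $\kappa$ is positive, decreasing and convex, with $\kappa(0)=1$, $\kappa'(0)=-1$ and $\kappa(R)\le e^{-\eta/\theta}=\xi/n$. This gives (i). Part (ii) follows from $|(\ln\kappa)'|\le1/\theta$. □

An anchor $a$ is *spoiled* if some earlier point of $Q\cap\mathbf b(a,R)$ has overflowed. The *terms of $a$* are $\omega(\mu_a^+)$ and all the terms (1) that refer to $a$ in its marking.

**Lemma 3.2.** *The sum of the terms of an anchor $a$ is within $32\xi/\eta$ of a number $\omega_a\in[\omega(\mu_a),1]$. If $a$ is not spoiled, then $\omega_a=\omega(\mu_a)$.*

*Proof.* List the points of $Q\cap\mathbf b(a,R)$ that precede $a$ as $y_1,y_2,\ldots$, latest first. Put $u_0=\mu_a^+$ and $u_i=u_{i-1}+\kappa(\mathbf d(y_i,a))$, so that the sequence ends at $\mu_a$. Define
$$\omega_a=\omega(u_0)+\sum_{i:\ y_i\text{ has not overflowed}}\bigl(\omega(u_i)-\omega(u_{i-1})\bigr).$$
All the differences are nonpositive, and if none is omitted the expression telescopes to $\omega(\mu_a)$. So $\omega_a$ has the stated properties.

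Suppose that $y_i$ has not overflowed, and let $\tilde u_i$ be its quantity $\tilde u$ in (1). Its net represents every point counted in $u_{i-1}$, because $\mathbf b(a,R)\subseteq\mathbf b(y_i,2R)$. Every other point that it represents is farther than $R$ from $a$. By Lemma 3.1,
$$e^{-\xi}u_{i-1}\le\tilde u_i\le e^{\xi}(u_{i-1}+\xi).$$
For $x\in[u_{i-1},u_i)$ put $\tilde x=x+\tilde u_i-u_{i-1}$. Then also $e^{-\xi}x\le\tilde x\le e^\xi(x+\xi)$.

Let $J=[(1+3\eta)M,(1+4\eta)M]$. The exact difference and the term (1) are, respectively,
$$-\frac1{\eta M}\int_{u_{i-1}}^{u_i}\mathbf 1[x\in J]\,dx\qquad\text{and}\qquad-\frac1{\eta M}\int_{u_{i-1}}^{u_i}\mathbf 1[\tilde x\in J]\,dx .$$
If the integrands differ, then $x\le3M$, and so $|x-\tilde x|\le8\xi M$. Hence $x$ is within $8\xi M$ of an endpoint of $J$. Such $x$ form a set of measure at most $32\xi M$. As the intervals $[u_{i-1},u_i)$ are disjoint, the total error is at most $32\xi/\eta$. □

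**Lemma 3.3.** *A set of spoiled anchors that are pairwise more than $6+7\eta$ apart has at most $Z/H$ elements.*

*Proof.* For each such anchor $a$, an overflowed net supplies more than $H$ points of $Q\cap\mathbf b(a,3R)$ that are pairwise more than $\delta$ apart. Points supplied for different anchors are more than $\eta\ge\delta$ apart. So each center of $C$ is within $\delta/2$ of at most one of all these points, and there are at most $Z$ of them. □

Let $Y_0=\frac1{\sigma T}\sum\omega_a$, where the sum is over all markings and all their anchors.

**Lemma 3.4.** *Outside an event of probability $1/50$, the difference $|Y-Y_0|$ is bounded by a random variable of expectation $O(\gamma mG)$.*

*Proof.* Let $Y_1=\sigma^{-1}\sum_{y\in Q}v_y$. In a marking, each center of $C$ is within $1/2$ of at most one anchor. So the expected number of anchors is at most $|C|+2\sigma\nu_C(P)\le G$. By Lemma 3.2,
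$$\mathbf E|Y_1-Y_0|\le\frac{32\xi G}{\eta\sigma}\le32\gamma mG .$$

Next we show that $|v_y|\le10sH/j_y$. If $\omega(\mu_y^+)\neq0$, then $j_y/2\le\mu_y^+\le2M$, so this term is at most $4s/j_y$. Consider a nonzero term (1), and write $\kappa_y=\kappa(\mathbf d(y,a))$. The $j_y-1$ later points of $Q\cap\mathbf b(y,\delta)$ are represented by net points within $2\delta$ of $y$. Hence $(j_y-1)\kappa_y/2\le\tilde u\le2M$, which gives $\kappa_y\le5M/j_y$. The term therefore has absolute value at most $\kappa_y/(\eta M)\le5s/j_y$. There are at most $H+1$ terms in each marking, and the bound follows.

Now condition on $Q$ and the markings, and put $W=Z(1+\ln n)$. Among the points of $Q$ within $\delta/2$ of one center, the $i$th most recent has $j_y\ge i$. Hence $\sum_y1/j_y\le W$ at all times.

Let $\pi^*$ be the largest level with $\pi^*W\le B/6$. It exists because $W\le2n^2$. At any time, the expected number of points alive at this level is at most $B/6$. By the Chernoff bound, the level aborts with probability at most $n2^{-B}\le1/50$. If it does not abort, then $Y$ is computed at a level $\pi\ge\pi^*$.

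At each level, the expression (2), evaluated regardless of aborts, has mean $Y_1$. If $\pi^*=n$, it equals $Y_1$ at that level. Otherwise $\pi^*>B/(12W)$, and at every level $\pi\ge\pi^*$ its variance is at most
$$\sigma^{-2}\sum_y\frac{v_y^2\,j_y}{\pi}\le\frac{12\,(10sHW)^2}{\sigma^2B}.$$
There are $O(\log n)$ levels, so the largest deviation at these levels has expectation $O\bigl(sHW\sigma^{-1}\sqrt{(\log n)/B}\bigr)$. Since $\mathbf E[W]=O(AG\log n)$, the choice of $B$ makes this $O(\gamma mG)$ after the conditioning is removed. □

We state the result of this section for a general scale $t$. Let
$$\mathcal F(t)=\{p\in P:\mathbf d(p,C)>(1-\eta)t/2\},$$
and let $N(u)$ be the largest size of a subset of $C$ with pairwise distances greater than $u$.

**Theorem 3.1.** *The algorithm uses $(\gamma^{-1}\log n)^{O(1)}$ words. For fixed $P$ and $C$, the following hold together with probability at least $3/4$, up to an additive error of $O(\gamma)\,(m|C|+\nu_C(P)/t)$.*

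*(i) $Y\ge(1-20\eta)\,|\mathcal L((1+2\eta)\Lambda t,\,m)|$.*

*(ii) If $\Lambda=6+7\eta$, then $Y\le|\mathcal L(t,(1+5\eta)m)|$.*

*(iii) If $\Lambda=1$, then $Y\le|\mathcal L(t,(1+5\eta)m)\cup\mathcal F(t)|+\dfrac{2m}{\eta^2}\bigl(N(\eta t)-N(18t)\bigr)$.*

*Proof.* The space is $O(BHT\log n)$. Let $t=1$ again, and write $\mathcal L^-=\mathcal L((1+2\eta)\Lambda,m)$, $\mathcal L^+=\mathcal L(1,(1+5\eta)m)$ and $\mathcal F=\mathcal F(1)$. Note that $\mathcal L^-\subseteq\mathcal L^+$.

**Claim 3.1.** *With probability at least $49/50$, we have $\omega(\mu_p)=1$ for all $p\in\mathcal L^-$, and $\omega(\mu_p)=0$ for all $p\in P\setminus\mathcal L^+$.*

*Proof.* By Lemma 3.1, the sum of $\kappa(\mathbf d(p,q))$ over $q\in P\cap\mathbf b(p,R)$ lies between $D_p(1)$ and $D_p(R)+\xi$. If $\rho=1$, this sum is $\mu_p$, and the claim follows.

Otherwise $M=s$, and $\mu_p$ is a sum of independent variables in $[0,1]$. Its mean is at most $1+s+\xi\le(1+2\eta)s$ for $p\in\mathcal L^-$, and at least $(1+5\eta)s$ for $p\notin\mathcal L^+$. By the Chernoff bound, each $p$ fails with probability $e^{-\Omega(\eta^2s)}\le1/(50n)$. □

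At most $4\nu_C(P)$ points are farther than $1/4$ from $C$. If a point of $\mathcal L^+$ is within $1/4$ of a center, then at most $3m$ points are within $1/4$ of that center, since each adds at least $1/2$ to its density. Hence $|\mathcal L^+\cup\mathcal F|\le4mG$.

Give each pair consisting of a marking and a point marked in it the *weight* $1/(\sigma T)$. The total weights of different points are independent. Each has mean $1$ and variance at most $(1/\rho-1)+1/(\sigma T)\le2\gamma^2m$. So for each of the sets $\mathcal L^-$, $\mathcal L^+$ and $\mathcal L^+\cup\mathcal F$, the weight differs from the cardinality by $O(\gamma mG)$ in expected absolute value.

We now bound $Y_0$, assuming the event of Claim 3.1.

(i) Every anchor in $\mathcal L^-$ has $\omega_a=1$, and all other anchors have $\omega_a\geq0$. A point $p\in\mathcal L^-$ has at most $m/\eta$ points within distance $\Lambda$, since each adds at least $\eta$ to $D_p((1+2\eta)\Lambda)$. Given that $p$ is marked, it therefore fails to be an anchor with probability at most $\sigma m/\eta=\eta$. By Markov's inequality, the marked non-anchors in $\mathcal L^-$ have weight at most $20\eta|\mathcal L^-|$ with probability at least $19/20$. In that case $Y_0$ is at least the weight of $\mathcal L^-$ minus $20\eta|\mathcal L^-|$.

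(ii) An anchor with $\omega_a>0$ lies in $\mathcal L^+$ or is spoiled. By Lemma 3.3, the spoiled anchors have weight at most $Z/(\sigma H)$, whose expectation is at most $\gamma mG$.

(iii) The anchors in $\mathcal L^+\cup\mathcal F$ contribute at most the weight of that set. Any other anchor contributes only if it is spoiled. In a given marking, call an anchor outside $\mathcal F$ *crowded* if another anchor outside $\mathcal F$ is within $6+7\eta$ of it. The spoiled anchors outside $\mathcal F$ that are not crowded are bounded as in (ii). Since $1/\sigma=m/\eta^2$, it suffices to show that at most $2(N(\eta)-N(18))$ anchors are crowded.

Map each crowded anchor to a nearest center, and let $C_1\subseteq C$ be the image. Anchors are more than $1$ apart, so the map is injective and the points of $C_1$ are more than $\eta$ apart. Each of them has another point of $C_1$ within distance $8$.

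Let $C_2\subseteq C$ attain $N(18)$, and let $C_3$ consist of the points of $C_2$ within $\eta$ of $C_1$. The balls of radius $9$ around the points of $C_3$ are disjoint, and each contains two points of $C_1$. Thus $|C_3|\le|C_1|/2$. The disjoint union $C_1\cup(C_2\setminus C_3)$ has pairwise distances greater than $\eta$. So $N(\eta)\ge N(18)+|C_1|/2$, as required.

The additive errors above and that of Lemma 3.4 have total expectation $O(\gamma mG)$. With probability at least $9/10$, their sum is at most ten times its expectation. The failure probabilities add up to less than $1/4$. □

## 4 Estimating the k-median cost

For a price $f>0$, the Mettu–Plaxton radius $r_p(f)$ is the unique $r>0$ with
$$r\,D_p(r)=\sum_{q\in P}(r-\mathbf d(p,q))_+=f .$$
It lies in $[f/n,f]$ and increases with $f$. By the triangle inequality, $r_p(f)\le r_q(f)+\mathbf d(p,q)$. Also,
$$p\in\mathcal L(t,f/t)\iff r_p(f)>t.\tag{3}$$
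Let $\Phi(f)=\sum_{p\in P}r_p(f)$.

### 4.1 The algorithm

Given $f$ and $\eta$, put $\gamma=\eta/\log_2n$. Let $I$ be the least integer with $(1+\eta)^I\ge n$. For $i=0,\ldots,I$, run the algorithm of Section 3 with
$$m_i=(1+\eta)^i,\qquad t_i=f/m_i .$$
Let $Y_i$ be the median output of $O(\log(n\Delta/(\eta\lambda)))$ independent copies, where $\lambda$ is the allowed failure probability. Set
$$\widehat E(f)=t_I|P|+\sum_{i=0}^I\eta\,t_i\,Y_i .$$
We do this for both values of $\Lambda$, and for a geometric sequence of prices specified below.

### 4.2 Proof of correctness

It is known that $\Phi(f)$ is within a constant factor of the facility location cost [2]. We need bounds that control the number of centers and the distances separately. Part (ii) below uses the greedy procedure of [15].

**Lemma 4.1.** *(i) $\Phi(f)\le f|C|+2\nu_C(P)$ for every finite nonempty $C\subseteq X$.*

*(ii) Some $S\subseteq P$ satisfies $f|S|+\nu_S(P)/2\le\Phi(f)$.*

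*(iii) For $0<\zeta<1$, some $S\subseteq P$ satisfies $\zeta^2f|S|+\nu_S(P)\le(1+3\zeta)\Phi(f)$.*

*Proof.* Write $r_p=r_p(f)$.

(i) Let $P'$ be the cluster of one center. For $p\in P'$ we have $f\ge\sum_{q\in P'}(r_p-\mathbf d(p,q))$. Averaging over $p\in P'$ and using the triangle inequality gives $\sum_{p\in P'}r_p\le f+2\nu_C(P')$. Now sum over the clusters.

(ii) Scan the points by nondecreasing radius, and add $p$ to $S$ unless $S$ already has a point within $2r_p$ of $p$. Then $\mathbf d(q,S)\le2r_q$ for all $q$, and the balls $\mathbf b(p,r_p)$ with $p\in S$ are disjoint.

Let $p\in S$. We claim that $r_q\ge r_p-\mathbf d(p,q)/2$ for every $q$. Indeed, if $r_q<r_p$, then some $p'$ chosen before $p$ is within $2r_q$ of $q$, and $2r_p<\mathbf d(p,p')\le\mathbf d(p,q)+2r_q$. Therefore
$$\sum_{q\in P\cap\mathbf b(p,r_p)}r_q\ \ge\ f+\frac12\sum_{q\in P\cap\mathbf b(p,r_p)}\mathbf d(p,q).$$
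Add these inequalities, and use $r_q\ge\mathbf d(q,S)/2$ for the points outside the balls.

(iii) Start from the set in (ii), which has at most $\Phi(f)/f$ points. Add each $q$ independently with probability $\min(1,r_q/(\zeta f))$. Since $r_q\ge r_p-\mathbf d(p,q)$, the radii of the points in any ball $\mathbf b(p,r_p)$ sum to at least $f$. So this ball is missed with probability at most $e^{-1/\zeta}\le\zeta$, and in that case $\mathbf d(p,S)\le2r_p$ still holds.

Hence $\mathbf E[\nu_S(P)]\le(1+\zeta)\Phi(f)$ and $\mathbf E|S|\le2\Phi(f)/(\zeta f)$. The required inequality holds in expectation, and so for some $S$. □

**Lemma 4.2.** *Let $0<\zeta<1/2$, and consider any $O(\zeta^{-1}\log(n\Delta))$ prices. There is a number $\Gamma=O(\zeta^{-3})$, $\Gamma\geq1$, for which the following holds. Using $(\zeta^{-1}\log(n\Delta))^{O(1)}\log(2/\lambda)$ words, one can report numbers $E_1(f)$ and $E_2(f)$ such that*
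$$\Phi(6f)/6\le E_1(f)\le(1+\zeta)\bigl(fk+2\nu_{opt}(P,k)\bigr),$$
$$\Phi(f)\le E_2(f)\le\Gamma fk+(2+\zeta)\,\nu_{opt}(P,k).$$
*With probability at least $1-\lambda$, this holds at all times, for all windows $P$, all the prices $f$ and all $k$.*

*Proof.* Let $\eta$ be a small constant multiple of $\zeta$, and put $c=(1+2\eta)\Lambda$. For each window and price we apply Theorem 3.1 with at most $n+1$ sets $C$. These are an optimal set for each $k\le n$, and the set $S$ of Lemma 4.1(ii) for the price $cf$. There are at most $n^2$ windows over time. By the Chernoff and union bounds, all the medians satisfy the theorem with probability at least $1-\lambda$.

Since $m_it_i=f$ and $I=O(\eta^{-1}\log n)$, the additive errors change $\widehat E(f)$ by at most
$$O(\gamma\eta I)\,(f|C|+\nu_C(P))=O(\eta)\,(f|C|+\nu_C(P)).\tag{4}$$

Let $\psi(x)=t_I+\sum_{i:\,t_i<x}\eta t_i$. For $x>t_I$, this telescopes to $1+\eta$ times the largest $t_i$ below $x$. So $\psi(x)\le(1+\eta)x$ for $x\ge t_I$, and $\psi(x)\ge x$ for $t_I\le x\le f$. Recall that $t_I\le f/n$.

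*Lower bounds.* By (3), $p\in\mathcal L(ct_i,m_i)$ exactly when $r_p(cf)/c>t_i$. For $C=S$, the error (4) is $O(\eta)\Phi(cf)$. Theorem 3.1(i) therefore gives
$$\widehat E(f)\ge(1-20\eta)\sum_p\psi\bigl(r_p(cf)/c\bigr)-O(\eta)\Phi(cf)\ge(1-O(\eta))\,\Phi(cf)/c .$$
As $\Phi$ is increasing, this is at least $(1-O(\eta))\Phi(6f)/6$ for $\Lambda=6+7\eta$, and at least $(1-O(\eta))\Phi(f)$ for $\Lambda=1$.

*Upper bound for $\Lambda=6+7\eta$.* Let $C$ be optimal for $k$. By Theorem 3.1(ii) and (3), up to the error (4),
$$\widehat E(f)\le\sum_p\psi\bigl(r_p((1+5\eta)f)\bigr)\le(1+\eta)\,\Phi((1+5\eta)f).$$
By Lemma 4.1(i), $\widehat E(f)\le(1+O(\eta))(fk+2\nu_C(P))$.

*Upper bound for $\Lambda=1$.* Take the same $C$, and note that $t_I|P|\le f$. The bound of Theorem 3.1(iii) has three parts.

First, a point $p$ lies in $\mathcal F(t_i)$ only if $t_i<2\mathbf d(p,C)/(1-\eta)$. So the sets $\mathcal F(t_i)$ contribute at most $2\frac{1+\eta}{1-\eta}\nu_C(P)$ to $\widehat E(f)$.

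Second, consider the light points outside $\mathcal F(t_i)$. For $z\in C$, let $n_z(t)$ be the number of points of $P$ within $(1-\eta)t/2$ of $z$. If one of these points lies in $\mathcal L(t,(1+5\eta)f/t)$, then $\eta\,n_z(t)\le2f/t$. Let $t^*$ be the largest $t_i$ at which this happens, if there is one. The light points around $z$ contribute at most
$$\sum_{t_i\le t^*}\eta t_i\,n_z(t^*)\le(1+\eta)\,t^*n_z(t^*)\le4f/\eta .$$

Third, the last term contributes $(2f/\eta)\sum_i\bigl(N(\eta t_i)-N(18t_i)\bigr)$. The function $N$ is nonincreasing and has fewer than $k$ unit drops. Each drop is counted for $O(\eta^{-1}\log(1/\eta))$ indices $i$. So this part is $O(\eta^{-3})fk$.

Together with (4), this gives $\widehat E(f)\le O(\eta^{-3})fk+(2+O(\eta))\nu_C(P)$. Multiplying the two versions of $\widehat E(f)$ by a suitable factor $1+O(\eta)$ yields $E_1$ and $E_2$. □

Let $h$ be the lower convex envelope, on $[1,\infty)$, of the points $(j,\nu_{opt}(P,j))$ for $j=1,2,\ldots$. It is nonnegative, nonincreasing and linear between consecutive integers. The next lemma is the bi-point rounding of Jain and Vazirani [12]. We include a short proof.

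**Lemma 4.3.** *$\nu_{opt}(P,K)\le2h(K)$ for every integer $K\geq1$.*

*Proof.* Suppose that $h(K)<\nu_{opt}(P,K)$. Then there are $k_1<K<k_2$ and $b\in(0,1)$ with
$$K=(1-b)k_1+bk_2,\qquad h(K)=(1-b)\nu_{S_1}(P)+b\,\nu_{S_2}(P),$$
where $S_i$ is an optimal set of $k_i$ centers. If $b\le1/2$, use $S_1$.

Otherwise choose $k_1$ points of $S_2$ that include a nearest one to each point of $S_1$. Add $K-k_1$ of the other points of $S_2$ uniformly at random. With probability at least $b$, a point $p$ keeps its center in $S_2$. In any case it has a center within $2\mathbf d(p,S_1)+\mathbf d(p,S_2)$. The expected cost is at most $\nu_{S_2}(P)+2(1-b)\nu_{S_1}(P)\le2h(K)$. □

**Theorem 4.1.** *Let $0<\varepsilon,\lambda<1$. For a stream from any metric space, one can maintain in one pass a data structure of $(\varepsilon^{-1}\log(n\Delta))^{O(1)}\log(2/\lambda)$ words with the following property. With probability at least $1-\lambda$, at all times, it reports a $(1+\varepsilon,\,48+\varepsilon)$-estimate for every window and every $k$.*

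*Proof.* Apply Lemma 4.2 with $\zeta=\varepsilon^2/1000$, taking as prices the powers of $1+\zeta$ in $[1/(12n),\,n\Delta]$. Let
$$V'=\max_f\bigl(E_1(f)-(1+\zeta)fk\bigr)_+ .$$
Then $V'\le2(1+\zeta)\nu_{opt}(P,k)$.

Put $x=(1+\zeta)^2k$. We claim that $V'\ge h(x)/12$. Assume that $h(x)>0$, and let $-12f^*$ be the right derivative of $h$ at $x$. We have $12f^*\le\nu_{opt}(P,1)\le n\Delta$. Also $12f^*\ge1/n$, because the last decreasing piece of $h$ falls by at least $1$ over a length of at most $n$. So some price $f$ lies in $[f^*,(1+\zeta)f^*]$.

By convexity, every $S\subseteq P$ satisfies $\nu_S(P)\ge h(x)-12f^*(|S|-x)$. Taking $S$ from Lemma 4.1(ii) for the price $6f^*$, we get
$$E_1(f)\ge\Phi(6f^*)/6\ge f^*|S|+\nu_S(P)/12\ge h(x)/12+f^*x .$$
Since $f^*x\ge(1+\zeta)fk$, the claim follows.

Let $K=\lfloor(1+\varepsilon)k\rfloor$ and $\tau=6\varepsilon/1000$. If $k\ge2/\varepsilon$, then $x\le K$. Otherwise $x\le k+3\zeta k\le K+\tau$. In both cases $h(x)\ge h(K+\tau)\ge(1-\tau)h(K)$. By Lemma 4.3, the number $V=24V'/(1-\tau)$ satisfies
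$$\nu_{opt}(P,K)\le V\le\frac{48(1+\zeta)}{1-\tau}\,\nu_{opt}(P,k)\le(48+\varepsilon)\,\nu_{opt}(P,k).\qquad\square$$

**Theorem 4.2.** *With the same space and probability as in Theorem 4.1, one can report an $(O(\varepsilon^{-6}),\,2+\varepsilon)$-estimate at all times, for every window and every $k$.*

*Proof.* Apply Lemma 4.2 with $\zeta=\varepsilon/20$, taking as prices the powers of two in $[1,4n\Delta]$. Report
$$V=\frac{1+3\zeta}{1-\zeta}\,\max_f\bigl(E_2(f)-\Gamma fk\bigr)_+ .$$
Then $V\le(2+\varepsilon)\nu_{opt}(P,k)$. It remains to find $O(\varepsilon^{-6})k$ centers of cost at most $V$.

Put $K=\Gamma k/\zeta>2$. Since nonzero distances are at least $1$, the number of distinct locations in $P$ is $\Phi(1)$. If it is at most $K$, then $\nu_{opt}(P,K)=0$ and we are done.

Otherwise let $f$ be the largest price with $\Phi(f)>Kf$. By Lemma 4.1(i), $\Phi(f)\le f+2n\Delta$, so $f<2n\Delta$ and $2f$ is also a price. Hence $\Phi(f)\le\Phi(2f)\le2Kf$. Moreover $E_2(f)-\Gamma fk\ge(1-\zeta)\Phi(f)$, and so $V\ge(1+3\zeta)\Phi(f)$.

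The set $S$ of Lemma 4.1(iii) thus has $\nu_S(P)\le V$ and $|S|\le2(1+3\zeta)K/\zeta^2=O(\varepsilon^{-6})k$. □

## 5 Applications and lower bounds

Theorem 3.1 and Lemma 4.1(i) allow the centers of $C$ to lie anywhere in $X$, while all the center sets that we construct lie in $P$. Taking $C$ to be an optimal set of centers in $\mathbb R^d$ in the proof of Lemma 4.2 gives the geometric version.

**Theorem 5.1.** *Theorems 4.1 and 4.2 hold for k-median clustering in $\mathbb R^d$ with unrestricted centers. The guarantees are the same, and the space grows by a factor of $d$.*

Next, let $k(P,U)$ be the least number of centers in $P$ that achieve cost at most $U$.

**Theorem 5.2.** *Given any window $P$ and budget $U\ge0$, the data structure of Theorem 4.1 reports an integer $\hat k$ with $k(P,49U)/(1+\varepsilon)\le\hat k\le k(P,U)$.*

*Proof.* Let $\hat k$ be the least $k$ whose estimate is at most $49U$. The value $k=k(P,U)$ qualifies, and $\nu_{opt}(P,(1+\varepsilon)\hat k)\le49U$. □

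In particular, the number of clusters is determined to within $1+\varepsilon$ whenever it is the same for the budgets $U$ and $49U$. Lemmas 4.1(ii) and 4.2 also show that $12E_1(f)$ approximates the facility location cost of every window to within $24(1+\zeta)$.

Finally, standard arguments show that the values $\alpha=1+\varepsilon$ and $\beta=2+\varepsilon$ cannot be improved.

**Theorem 5.3.** *Consider one-pass algorithms that succeed with probability at least $2/3$.*

*(i) For any finite $\beta$, reporting $(1,\beta)$-estimates for all $k$ requires $\Omega(n)$ bits. Reporting $(1+\varepsilon,\beta)$-estimates for all $k$ requires $\Omega(\varepsilon^{-2})$ bits when $n$ is large enough in terms of $\varepsilon$.*

*(ii) Let $0<\varepsilon<1/4$ with $\varepsilon n$ an integer, and let $\alpha\le\varepsilon n$. Reporting an $(\alpha,2-4\varepsilon)$-estimate for $k=1$ requires storing at least $\varepsilon n/3$ points.*

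*Proof.* (i) Use the uniform metric, and let $D$ be the number of distinct locations. The least $k$ whose estimate is zero lies between $D/\alpha$ and $D$. Computing $D$ exactly requires $\Omega(n)$ bits [1], and approximating it to within $1+\varepsilon$ requires $\Omega(\varepsilon^{-2})$ bits [16].

(ii) In the first stream all distances are $2$, so a valid estimate is at least $2(1-\varepsilon)n$. In the second, one of the first $\varepsilon n$ points, chosen uniformly at random, is instead at distance $1$ from each of the last $(1-\varepsilon)n$ points. There a valid estimate is at most $(2-4\varepsilon)(1+\varepsilon)n<2(1-\varepsilon)n$.

With the same random choices, the two executions coincide unless the special point is in memory after $\varepsilon n$ arrivals. With fewer than $\varepsilon n/3$ stored points, this has probability less than $1/3$. So the algorithm cannot succeed with probability $2/3$ on both streams. □

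## 6 Conclusions

The value of a bi-criteria approximation is much cheaper to maintain than its centers. In any metric space, polylogarithmic memory describes the optimal cost for all $k$ and all windows, with either criterion arbitrarily close to its limit.

The exponent in our space bound is large, and we have not tried to reduce it. We also do not know whether the two limits can be approached together. Is there a $(1+\varepsilon,\,2+\varepsilon)$-estimate in space independent of $k$? If not, it would be interesting to find the least $\beta$ that is compatible with $\alpha=1+\varepsilon$ for every $\varepsilon>0$. Our results place it between $2$ and $48$.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1), 1999.

[2] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. In *Proc. ICALP*, 2005.

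[3] V. Braverman, H. Lang, K. Levin, and M. Monemizadeh. Clustering problems on sliding windows. In *Proc. SODA*, 2016.

[4] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. Distinct elements in streams: An algorithm for the (text) book. In *Proc. ESA*, 2022.

[5] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *Proc. STOC*, 2003.

[6] K. Chen. On k-median clustering in high dimensions. In *Proc. SODA*, 2006.

[7] A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, and M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095. Preliminary version in *Proc. FOCS*, 2022.

[8] A. Czumaj, C. Lammersen, M. Monemizadeh, and C. Sohler. (1+ε)-approximation for facility location in data streams. In *Proc. SODA*, 2013.

[9] P. B. Gibbons and S. Tirthapura. Distributed streams algorithms for sliding windows. In *Proc. SPAA*, 2002.

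[10] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams. In *Proc. FOCS*, 2000.

[11] P. Indyk. Algorithms for dynamic geometric problems over data streams. In *Proc. STOC*, 2004.

[12] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2), 2001.

[13] S. H.-C. Jiang, P. Peng, and H. Wang. Streaming Max-Cut in general metrics. arXiv:2510.04435.

[14] C. Lammersen and C. Sohler. Facility location in dynamic geometric data streams. In *Proc. ESA*, 2008.

[15] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32(3), 2003.

[16] D. P. Woodruff. Optimal space lower bounds for all frequency moments. In *Proc. SODA*, 2004.

[17] Q. Zhang. Robust statistical analysis on streaming data with near-duplicates in general metric spaces. In *Proc. PODS*, 2025.
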